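\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\nil}{\mathfrak{n}}
\newcommand{\dia}{\mathfrak{d}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\pa}{\partial}
\newcommand{\demo}{\noindent\textit{Proof. }}
\newcommand{\fin}{\hfill$\blacksquare$\vskip 0.2cm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Best Universal Degree of Approximation\\ of Almost-Riemannian Structures by Linear Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a singular point, every almost-Riemannian structure agrees with a linear one on a homogeneous space of a nilpotent Lie group up to weighted degree $0$, one degree beyond the nilpotent approximation. Degree $1$ is reached at points of corank one. When all homogeneous spaces are allowed, the highest degree that can be reached for all structures of dimension $n$ is $2$ for $n=2$ and $0$ for $n\geq3$.
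\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ be smooth vector fields near $p=0$ in $\R^n$, and let $\Z$ be the zero set of their determinant. They form an orthonormal frame of an almost-Riemannian structure (ARS) when:
\begin{enumerate}
\item together with their iterated brackets they span $\R^n$ at each point (rank condition);
\item the singular set $\Z$ is nonempty and has no interior point.
\end{enumerate}
Throughout the paper $p\in\Z$. The rank of $X$ at $p$ is denoted by $k$, and $n-k$ is the \emph{corank} of $p$. The coordinates are privileged at $p$, with weights $1=w_1=\dots=w_k<w_{k+1}\leq\dots\leq w_n=r$.

We write $O_d$ for a function or a vector field of nonholonomic order at least $d$ at $p$. This means that all the monomials of its Taylor series have weighted degree at least $d$, where $x_l$ has degree $w_l$ and $\pa_l$ has degree $-w_l$. Thus $[O_d,O_e]=O_{d+e}$ and
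$$
X_i=\widehat X_i+\widetilde X_i+O_1,
$$
where the nilpotent approximation $\widehat X_i$ is homogeneous of degree $-1$ and $\widetilde X_i$ is homogeneous of degree $0$. The following facts are standard \cite{Bellaiche,Jean}.
\begin{itemize}
\item[(P1)] The fields $\widehat X_i$ satisfy the rank condition, and coordinates of the form $x_l+O_{w_l+1}$ are again privileged.
\item[(P2)] Suppose that, for some positive integer weights, a family of fields has no terms of degree less than $-1$ and that its components of degree $-1$ satisfy the rank condition at $0$. Then so does the family, and the coordinates are privileged for it with these weights.
\end{itemize}

\subsection{Approximations by linear structures}

A vector field on a connected Lie group $G$ is \emph{linear} if its flow consists of automorphisms, and \emph{affine} if it is the sum of a linear field and a right-invariant one. A \emph{linear ARS} on a homogeneous space $G/H$ is an ARS with an orthonormal frame made of projections of affine fields. This is the terminology of \cite{JM}; the notion is due to Ayala and Jouan \cite{AJ}, who speak of general ARSs. Such a frame generates a finite dimensional Lie algebra.

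\vskip 0.2cm
\noindent\textbf{Definition.} \textit{Let $s\geq-1$. A family $Y=(Y_1,\dots,Y_n)$ of vector fields, transported to a neighborhood of $p$ by a local diffeomorphism, is an \emph{approximation of degree $s$} of $X$ at $p$ if
\begin{equation}\label{approx}
Y_i=\sum_{j=1}^nR_{ij}X_j+O_{s+1},\qquad i=1,\dots,n,
\end{equation}
for some smooth map $R$ with values in the orthogonal group.}
\vskip 0.2cm

The map $R$ is a change of orthonormal frame and leaves the metric untouched. By (P2), $Y$ satisfies the rank condition at $p$.

The nilpotent approximation has degree $-1$, but it need not be an ARS. To remedy this, Jouan and Manr\'iquez introduced the \emph{solvable approximation}, first in dimension three \cite{JM3} and then in general \cite{JM}. It is the family $\widehat X_1,\dots,\widehat X_m,\widetilde X_{m+1},\dots,\widetilde X_n$, the frame being arranged so that $\widehat X_1,\dots,\widehat X_m$ are independent and the other $\widehat X_j$ vanish. The main result of \cite{JM} is that, outside degenerate cases, this family is a linear ARS on a homogeneous space of a nilpotent group. Since $\widetilde X_1,\dots,\widetilde X_m$ are discarded, the guaranteed degree is still $-1$. The degenerate cases are set aside in \cite{JM}, where it is doubted that terms of positive degree can be used, because they may destroy completeness and finite dimensionality.

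We remove the nondegeneracy assumption, raise the degree, and determine how far it can be raised for all structures of a given dimension.
\begin{enumerate}
\item Every ARS has, at every singular point, an approximation of degree $0$ which is a linear ARS on a homogeneous space of a nilpotent group (Theorem \ref{general}).
\item At points of corank one the same holds with degree $1$, and the generated Lie algebra is solvable (Theorem \ref{corank}).
\item In dimension two, degree $2$ is reached if non-nilpotent groups are allowed (Theorem \ref{plane}).
\item In each dimension $n\geq3$ there is an ARS with no approximation of degree $1$ that generates a finite dimensional Lie algebra. For $n=2$ there is one with no such approximation of degree $3$ (Theorem \ref{optimal}).
\end{enumerate}
An approximation of degree $s$ gives the distance on the ball of radius $\varepsilon$ about $p$ up to $O(\varepsilon^{1+(s+2)/r})$, see Section \ref{distances}.

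Approximations of control systems by solvable ones, and approximations of high order, go back to Crouch \cite{Crouch} and Hermes \cite{Hermes}. The idea of changing the frame in order to obtain a nilpotent Lie algebra is studied in \cite{HLS}.

\subsection{Triangular vector fields and their Lie algebra}

Split the coordinates into consecutive blocks $x^{(1)},\dots,x^{(q)}$. A vector field is \emph{triangular} if its differential equation is
$$
\dot x^{(b)}=A_bx^{(b)}+P_b\big(x^{(1)},\dots,x^{(b-1)}\big),\qquad b=1,\dots,q,
$$
with constant matrices $A_b$ and polynomial maps $P_b$. It is \emph{strictly triangular} if all the $A_b$ vanish. Let $\dia$ be the Lie algebra of the triangular fields for which all the $P_b$ vanish.

The next two statements extend arguments of \cite{JM} from fields of degree at most $0$ to triangular fields of any degree.

\begin{proposition}\label{triangular}
Let $\Li$ be the Lie algebra generated by finitely many triangular fields. There is a finite dimensional nilpotent Lie algebra $\nil$ of strictly triangular fields, containing the constant fields and normalized by $\dia$, such that $\Li\subset\dia\oplus\nil$. The elements of $\dia\oplus\nil$ are complete. If all the blocks have size one, $\Li$ is solvable.
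\end{proposition}

\demo Let $D\geq2$ be an integer larger than the ordinary degrees of the generators. Give the coordinates of the block $b$ the new weight $D^b$, and let $\nil$ be spanned by the monomial fields of negative degree for these weights. It is a finite dimensional nilpotent algebra of strictly triangular fields. It is normalized by $\dia$, whose elements have degree $0$. The monomials of $P_b$ have weight at most $(D-1)D^{b-1}<D^b$, so the generators lie in $\dia\oplus\nil$.

A triangular system is solved block after block by linear equations, hence is complete. For blocks of size one $\dia$ is abelian, so $\dia\oplus\nil$ is solvable.\fin

\subsection{The homogeneous space}

\begin{lemma}\label{homogeneous}
Let $\g$ be a subalgebra of $\nil$ of full rank at $0$, and let $G$ be the group generated by the flows of its elements.
\begin{enumerate}
\item $G$ is a connected nilpotent Lie group acting transitively on $\R^n$. Thus $\R^n=G/H$, where $H$ is the stabilizer of $0$, and $\g$ has full rank everywhere.
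\item If $Y\in\dia\oplus\nil$ and $[Y,\g]\subset\g$, then $Y$ is the projection of an affine field of $G$. This field can be taken invariant if $Y\in\g$, and linear if $Y(0)=0$.
\end{enumerate}
\end{lemma}

\demo A finite dimensional Lie algebra of complete vector fields integrates to an effective action of a connected Lie group \cite{Palais}. So $G$ is a nilpotent Lie group, and $\g$ consists of the projections of its right-invariant fields as soon as the action is transitive.

We prove transitivity by induction on $n$. The $l$-th component of an element of $\g$ depends only on $x_1,\dots,x_{l-1}$. Hence $\g$ projects to $\R^{n-1}$, and by induction the orbit $\mathcal O$ of $0$ projects onto $\R^{n-1}$. The translations along the $x_n$-axis commute with $G$, so they permute the orbits. As $\mathcal O$ is open, the small ones preserve $\mathcal O$, and therefore all of them do. Thus $\mathcal O=\R^n$.

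Let $Y$ be as in the second item, with $Y(0)=0$ and flow $\phi_t$. The maps $g\mapsto\phi_tg\phi_t^{-1}$ form a one-parameter group of automorphisms of $G$, and $\phi_t(g\cdot0)=(\phi_tg\phi_t^{-1})\cdot0$. So $Y$ is the projection of a linear field. If $Y(0)\neq0$, subtract from $Y$ an element of $\g$ with the same value at $0$.\fin

\section{The general case}

Here each block is formed by the coordinates of a given weight, so that $\widehat X_i$ is strictly triangular and $\widetilde X_i$ is triangular.

\begin{lemma}\label{normal}
The orthonormal frame and the privileged coordinates can be chosen so that:
\begin{enumerate}
\item $X_ix_l=\delta_{il}+O_2$ and $X_jx_l\equiv0$ for $i,l\leq k<j$;
\item $\widetilde X_1,\dots,\widetilde X_k$ are strictly triangular.
\end{enumerate}
In particular $X_i(0)=\pa_i$ for $i\leq k$ and $X_j(0)=0$ for $j>k$.
\end{lemma}

\demo The functions $X_ix_l$ vanish at $0$ for $l>k$, so the matrix $(X_ix_l)_{i\leq n,\,l\leq k}$ has rank $k$ near $0$. The linear relations between its rows form a smooth bundle of rank $n-k$. An orthonormal frame adapted to this bundle satisfies $X_jx_l\equiv0$ for $l\leq k<j$. After a linear change of $x_1,\dots,x_k$,
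$$
X_ix_l=\delta_{il}+\sum_{m\leq k}\Gamma_{ilm}x_m+O_2,\qquad i,l\leq k.
$$
With all indices at most $k$, replace $x_l$ by $x_l+\frac12\sum_{i,m}S_{ilm}x_ix_m$, where $S_{ilm}=S_{mli}$. Rotate $X_1,\dots,X_k$ by the exponential of the matrix $(\sum_m\Omega_{ilm}x_m)_{i,l}$, where $\Omega_{ilm}=-\Omega_{lim}$. The identities $X_jx_l\equiv0$ persist, and $\Gamma$ becomes $\Gamma+S+\Omega$. As in the construction of the Levi-Civita connection, a tensor with both symmetries vanishes, and the dimensions of the two spaces of tensors add up to $k^3$. We can therefore make $\Gamma$ vanish, which gives the first item.

For $i\leq k<l$ and $w_m=w_l$, let $A_{ilm}$ be the coefficient of $x_m$ in the Taylor series of $X_ix_l$. Replace $x_l$ by
$$
x_l-\sum_{a\leq k}\ \sum_{w_m=w_l}A_{alm}x_ax_m .
$$
This change is tangent to the identity and preserves the first item, and the new coordinates are privileged by (P1). Since $X_i(x_ax_m)=\delta_{ia}x_m+O(|x|^2)$, it cancels all the $A_{ilm}$. Together with $\Gamma=0$, this is the second item.\fin

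\begin{theorem}\label{general}
Every ARS has, at every singular point, an approximation $Y$ of degree $0$ which is a linear ARS on $\R^n=G/H$, with $G$ nilpotent. The fields $Y_i$ are polynomial, $Y_1,\dots,Y_k$ are projections of invariant fields of $G$, and $Y_{k+1},\dots,Y_n$ are projections of linear ones.
\end{theorem}

\demo In the frame and coordinates of Lemma \ref{normal}, set
$$
Y_i=\widehat X_i+\widetilde X_i\quad(i\leq k),\qquad
Y_j=\widehat X_j+\widetilde X_j+t\,x_1^{r+1}\pa_j\quad(j>k),
$$
where $t\in\R$. Then $Y_i=X_i+O_1$ for all $i$, so $Y$ satisfies the rank condition at $0$. All these fields are triangular, and the first $k$ are strictly triangular.

Let $\Li\subset\dia\oplus\nil$ be the algebra they generate, and let $\g$ be the ideal of $\Li$ generated by $Y_1,\dots,Y_k$. Then $\g\subset\nil$. Moreover $\Li$ is the sum of $\g$ and of the subalgebra generated by $Y_{k+1},\dots,Y_n$, whose elements vanish at $0$. Hence $\g$ has full rank at $0$. Lemma \ref{homogeneous} gives the homogeneous space, the nature of the fields, and the rank condition on all of $\R^n$.

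It remains to examine the singular set. We have $Y_ix_l=\delta_{il}$ for $l\leq k$ and all $i$. So $\det Y$ is a polynomial in $t$ with leading term $(t\,x_1^{r+1})^{n-k}$. For all but finitely many $t$ it is a nonzero polynomial in $x$. Its zero set then has empty interior, and contains $0$ because $Y_n(0)=0$.\fin

\noindent\textbf{Example 1}

In $\R^3$ take $X_1=\pa_x$, $X_2=\pa_y+x\pa_z$ and $X_3=z^2\pa_z$. The weights are $(1,1,2)$ and $\widehat X_3=\widetilde X_3=0$, so this is one of the cases excluded in \cite{JM}. The field $X_3$ is homogeneous and not complete. The construction above keeps $X_1,X_2$ and replaces $X_3$ by $t\,x^3\pa_z$, with $t\neq0$. The singular set is not preserved here.

If instead $X_3=x\pa_x+z^2\pa_z$, the solvable approximation is $\pa_x$, $\pa_y+x\pa_z$, $x\pa_x$. These fields are linearly independent over $\R$, but their rank is $2$ everywhere. So independence alone does not make the solvable approximation an ARS.\fin

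\noindent\textbf{Remarks}.
\begin{enumerate}
\item Suppose that, in the frame of Lemma \ref{normal}, $\widehat X_j=0$ for $j>m$ and the solvable approximation has a nonzero determinant. This determinant is then the lowest homogeneous component of both $\det X$ and $\det Y$, and one can take $t=0$.
\item If the weights larger than $1$ are pairwise distinct, the image of $\Li$ in $\dia$ is abelian and $\Li$ is solvable.
\end{enumerate}

\section{The corank one case}

In this section $k=n-1$. The coordinates are written $(x,z)\in\R^k\times\R$, and $w\geq2$ is the weight of $z$. The terms $x_lz\pa_z$ have degree $1$ and are not triangular. We absorb them by changing the coordinates and by mixing $X_n$ with the other fields.

\subsection{Invariants}\label{invariants}

Call a frame \emph{fibered} if it has the form
\begin{equation}\label{fibered}
\xi_i+\big(f_i(x)z+P_i(x)\big)\pa_z,\qquad i=1,\dots,n,
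\end{equation}
where the $\xi_i$ are vector fields near $0$ in $\R^k$, with $\xi_i(0)=\pa_i$ for $i\leq k$ and $\xi_n(0)=0$. Its \emph{linear part} is the family $(\xi_i,f_i)$.

\begin{lemma}\label{reduction}
For a suitable orthonormal frame and suitable privileged coordinates, $X$ is fibered modulo $O_2$.
\end{lemma}

\demo Start from Lemma \ref{normal}. Modulo $O_{w+2}$ the functions $X_iz$ are affine in $z$, because $2w\geq w+2$. If $w\geq3$, the functions $X_ix_l$ do not depend on $z$ modulo $O_3$, and we are done.

If $w=2$, let $\tau_{il}$ be the coefficient of $z$ in $X_ix_l$, so that $\tau_{nl}=0$. Put $x_l'=x_l-z\sum_{a\leq k}\tau_{al}x_a$. Then
$$
X_ix'_l=X_ix_l-\tau_{il}z-(X_iz)\sum_{a\leq k}\tau_{al}x_a+O_3 .
$$
Since $X_iz$ is a linear form in $x$ modulo $O_2$, and $x'=x+O_3$, the right-hand side is a polynomial in $x'$ modulo $O_3$.\fin

An \emph{admissible change} is a composition of the following operations:
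\begin{itemize}
\item an orthogonal change of frame $R(x)$ with $R(0)=I$;
\item a change of the coordinates $x$ which is tangent to the identity at $0$;
\item the replacement of $z$ by $e^{u(x)}z$, with $u(0)=0$.
\end{itemize}
Admissible changes form a group. They preserve weighted orders and fibered frames, and their effect on the linear part does not involve the $P_i$.

By an operation of the first type we can obtain $\xi_n\equiv0$. Let $\gamma$ be the Riemannian metric for which $\xi_1,\dots,\xi_k$ is then orthonormal. Let $\omega$ be the one-form defined by $\omega(\xi_i)=f_i$ for $i\leq k$, and let $\varphi=f_n$. These objects do not depend on the operation used to obtain $\xi_n\equiv0$. The third operation replaces $\omega$ by $\omega+du$ and leaves $\gamma$ and $\varphi$ unchanged. The \emph{invariants} of the linear part are
$$
T,\qquad d\omega(0),\qquad\varphi(0),\qquad d\varphi(0),
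$$
where $T$ is the curvature tensor of $\gamma$ at $0$.

\begin{lemma}\label{complete}
If two linear parts $(\xi_i,f_i)$ and $(\xi'_i,f'_i)$ have the same invariants, then after an admissible change of the first one
$$
\xi_i-\xi_i'=O(|x|^3),\qquad f_i-f_i'=O(|x|^2).
$$
\end{lemma}

\demo These relations are preserved when the same admissible change is applied to both families. So it suffices to bring each of them to a form which is determined by the invariants up to such errors.

Make $\xi_n\equiv0$ and use normal coordinates for $\gamma$. The $2$-jet of $\gamma$ at $0$ is then determined by $T$. Rotate the first $k$ fields so that $\xi_i=\sum_l(\gamma^{-1/2})_{il}\pa_l$. Write $d\omega(0)=\frac12\sum F_{ml}\,dx_m\wedge dx_l$ with $F$ skew-symmetric. The Taylor polynomial of degree one of $\omega-\frac12\sum F_{ml}x_m\,dx_l$ is a closed form, so the third operation gives $\omega=\frac12\sum F_{ml}x_m\,dx_l+O(|x|^2)$. The $2$-jets of the $\xi_i$ and the $1$-jets of the $f_i$ now depend only on the invariants.\fin

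\begin{lemma}\label{realization}
All values of the invariants are attained by a linear part $(\eta_i,\kappa_i)$ in which the $\kappa_i$ are constants, $\eta_1,\dots,\eta_k$ are strictly triangular and $\eta_n$ is triangular, for blocks of size one.
\end{lemma}

\demo Take $\kappa_i=0$ for $i<k$, $\kappa_k=1$, and
$$
\eta_i=\pa_i+\lambda_i\pa_k+\sum_{l=i}^kq_{il}\pa_l\quad(i\leq k),\qquad\eta_n=\ell\,\pa_k .
$$
Here $\ell$ is a linear form in $x$, $\lambda_i$ is a linear form in $x_1,\dots,x_{i-1}$, and $q_{il}$ is a quadratic form in $x_1,\dots,x_{l-1}$. These fields have the required shape.

Both $\eta_k$ and $\eta_n$ are multiples of $\pa_k$. So the last field is made to vanish by a rotation of these two, through an angle $\ell+O(|x|^2)$. This gives
$$
\varphi=\kappa_n-\ell+O(|x|^2),\qquad
\omega=(1+\kappa_n\ell)\Big(dx_k-\sum_{i\leq k}\lambda_i\,dx_i\Big)+O(|x|^2).
$$
The prescribed values of $\varphi(0)$ and $d\varphi(0)$ determine $\kappa_n$ and $\ell$. Next,
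$$
d\omega(0)=\kappa_n\,d\ell\wedge dx_k-\sum_{i\leq k}d\lambda_i\wedge dx_i,
$$
and the last sum is an arbitrary two-form. This determines the $\lambda_i$.

The $q_{il}$ do not affect these three invariants. They add $h+O(|x|^3)$ to $\gamma$, where $h$ is the symmetric matrix with $h_{il}=-q_{il}$ for $i<l$ and $h_{ll}=-2q_{ll}$. As the $1$-jet of $\gamma$ is unchanged, they add to $T$ the algebraic curvature tensor
$$
K_{abcd}=\tfrac12\big(\pa_b\pa_ch_{ad}+\pa_a\pa_dh_{bc}-\pa_a\pa_ch_{bd}-\pa_b\pa_dh_{ac}\big).
$$
We have to show that $K$ can be any algebraic curvature tensor $S$. Choose
$$
h_{ll}=-\sum_{a,b<l}S_{albl}\,x_ax_b,\qquad h_{al}=\frac23\sum_{b,c<l}S_{abcl}\,x_bx_c\quad(a<l).
$$
An entry of $h$ with both indices at most $l$ does not depend on $x_l$. Hence, for $a,b,c<l$, we get $K_{albl}=-\frac12\pa_a\pa_bh_{ll}=S_{albl}$ and
$$
K_{abcl}=\tfrac13\big(S_{abcl}+S_{acbl}-S_{bacl}-S_{bcal}\big)=S_{abcl},
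$$
by skew-symmetry and the first Bianchi identity. By the symmetries of curvature tensors, each component whose largest index is $l$ either vanishes or is, up to sign, of one of these two types. So $K=S$.\fin

\subsection{Statement}

\begin{theorem}\label{corank}
At a point of corank one, every ARS has an approximation $Y$ of degree $1$ which is a linear ARS on $\R^n=G/H$, with $G$ nilpotent. The fields $Y_i$ are polynomial and generate a solvable Lie algebra.
\end{theorem}

\demo The fields $O(|x|^3)\pa_l$ and $O(|x|^2)z\pa_z$ are $O_2$. By Lemmas \ref{reduction}, \ref{complete} and \ref{realization} we can therefore choose the frame and the privileged coordinates so that $X_i=Y_i+O_2$, with
$$
Y_i=\eta_i+\big(\kappa_iz+P_i(x)\big)\pa_z .
$$
Replace each $P_i$ by its Taylor polynomial of degree $w+1$, and then add $t_1x_1^{w+2}+t_2x_1^{w+3}$ to $P_n$. We still have $X_i=Y_i+O_2$, and $Y_n(0)=0$.

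The $Y_i$ are triangular for the blocks $x_1,\dots,x_k,z$. By Proposition \ref{triangular} they generate a solvable algebra $\Li\subset\dia\oplus\nil$. By Lemma \ref{homogeneous}, applied to $\g=\nil$, they are projections of affine fields. It remains to choose $(t_1,t_2)$ so that they define an ARS on all of $\R^n$.

The added term changes $\det Y$ by $(t_1x_1^{w+2}+t_2x_1^{w+3})\det(\eta_1,\dots,\eta_k)$. So $\det Y\equiv0$ for at most one value of $(t_1,t_2)$.

Suppose that the rank condition fails at some point. Its orbit under the Lie group generated by the flows of $\Li$ has dimension less than $n$. By Lemma \ref{homogeneous}, the flows of $\eta_1,\dots,\eta_k$ generate a transitive group on $\R^k$. Hence this orbit has dimension $k$ and contains the graph $z=\sigma(x)$ of a function defined near $x=0$. The $Y_i$ are tangent to the graph, that is
$$
\eta_i\sigma=\kappa_i\sigma+P_i,\qquad i=1,\dots,n.
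$$
The first $k$ equations do not involve $(t_1,t_2)$, and they determine the germ of $\sigma$ from $\sigma(0)$. Their solutions, if any, form an affine space of dimension at most one. The last equation then confines $(t_1,t_2)$ to an affine line. Any pair outside this line, and different from the value excluded above, is suitable.\fin

\noindent\textbf{Remark}. For a generic ARS the points of corank at least two form a set of codimension at least $4$ (see \cite{JM}). So Theorem \ref{corank} covers all the singular points of generic structures when $n\leq3$. In any dimension it covers the tangency points of corank one, which are the generic points where \cite{JM} needs the solvable approximation.

\section{The two-dimensional case}

In the plane one more degree is gained by letting $\mathfrak{sl}_2$ act on the first coordinate. The Lie algebra used below belongs to Lie's classical list, see \cite{GKO}.

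\begin{theorem}\label{plane}
Every two-dimensional ARS has, at every singular point, an approximation of degree $2$ which is a linear ARS on a homogeneous space of a Lie group, not necessarily nilpotent.
\end{theorem}

\demo We begin with the normal form of \cite{ABS}. Let $W$ be a curve through $p$ transversal to the line spanned by $X_1(p),X_2(p)$. The problem $(X_1x)^2+(X_2x)^2=1$, $x|_W=0$ is noncharacteristic, so it has a smooth local solution. Rotate the frame so that $X_1x=1$ and $X_2x=0$, and take as second coordinate a first integral $z$ of $X_1$ vanishing at $p$. Then
$$
X_1=\pa_x,\qquad X_2=f(x,z)\pa_z .
$$
By the rank condition $f(x,0)$ vanishes at $0$ to a finite order $w-1\geq1$. By (P2) the coordinates are privileged with weights $(1,w)$. If $w=2$, then $\Z$ is a curve transversal to $\pa_x$, and we start again with $W=\Z$, so that $f(0,z)=0$. The monomial $x^az^b\pa_z$ with $b\geq2$ has degree at least $3$, except for $z^2\pa_z$ when $w=2$, and this one is now absent. Hence
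$$
X_2=\big(\varphi(x)z+P(x)\big)\pa_z+O_3 .
$$

Let $m=w+2$, $p_1(t)=1+ct^2$, $p_2(t)=t$, and consider in coordinates $(t,z)$ the fields
$$
Y_i^0=p_i\,\pa_t+\Big(\frac m2p_i'+a_i\Big)z\pa_z,\qquad i=1,2,
$$
where $a_1,a_2,c$ are constants. Put $\rho=(p_1^2+p_2^2)^{1/2}$. Pass to the frame $(p_1Y_1^0+p_2Y_2^0)/\rho$, $(p_1Y_2^0-p_2Y_1^0)/\rho$ and to the coordinate $x=\int_0^tdt/\rho=t+O(t^3)$. Then multiply $z$ by a function $e^{u(x)}$ so that the first field becomes $\pa_x$. This is an admissible change in the sense of Section \ref{invariants}. It turns the second field into $\varphi^0z\pa_z$, where
\begin{align*}
\varphi^0&=\frac1\rho\Big(\frac m2(1-ct^2)+a_2(1+ct^2)-a_1t\Big)\\
&=\Big(a_2+\frac m2\Big)-a_1x-\Big(mc+\frac{a_2}2+\frac m4\Big)x^2+O(x^3).
\end{align*}
Choose $a_2$, $a_1$ and $c$ so that $\varphi^0=\varphi+O(x^3)$, and apply the inverse change to $X$. We obtain $X_i=Y_i+O_3$ with
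$$
Y_i=Y_i^0+Q_i(t)\pa_z .
$$
Since $t^{m+1}\pa_z=O_3$, the $Q_i$ can be taken to be polynomials of degree at most $m$.

Let $E$ be the quotient of $(\R^2\setminus\{0\})\times\R$ by the relations $(v,\zeta)\sim(\lambda v,\lambda^m\zeta)$, $\lambda\neq0$. Consider the maps $(v,\zeta)\mapsto(gv,\mu\zeta+Q(v))$, where $g\in SL_2(\R)$, $\mu>0$ and $Q$ is a binary form of degree $m$. They form a Lie group of analytic transformations of $E$. In the chart $t=v_2/v_1$, $z=\zeta/v_1^m$, its Lie algebra is spanned by
$$
q(t)\pa_t+\frac m2q'(t)z\pa_z\quad(\deg q\leq2),\qquad z\pa_z,\qquad Q(t)\pa_z\quad(\deg Q\leq m).
$$
So it contains $Y_1$ and $Y_2$. Let $G$ be the connected subgroup whose Lie algebra they generate. The rank condition holds at the origin, so the $G$-orbit of the origin is open. On this homogeneous space $Y_1$ and $Y_2$ are projections of invariant fields and satisfy the rank condition. They are analytic, $Y_2(0)=0$, and their determinant is not identically zero, since its lowest term is a nonzero multiple of $t^{w-1}$. They define a linear ARS.\fin

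\section{Optimality}

\subsection{Examples}

The coordinates of $\R^n$ are now $(x,z_1,\dots,z_{n-1})$. For a square matrix $B$ of size $n-1$ we put $V_B=\sum_j(Bz)_j\pa_{z_j}$. Given $s\geq1$ and matrices $B_1,\dots,B_{n-1}$, consider
\begin{equation}\label{examples}
X_1=\pa_x,\qquad X_{j+1}=x^{2s+3}\pa_{z_j}+x^sV_{B_j},\qquad j=1,\dots,n-1.
\end{equation}
By (P2) the coordinates are privileged at $0$, and each $z_j$ has weight $2s+4$. The determinant is a nonzero polynomial vanishing at $0$, so \eqref{examples} is an ARS near the origin.

\vskip 0.2cm
\noindent\textbf{Example 2}

Take $n\geq3$, $s=1$, $B_j=0$ for $j\geq3$, and
$$
B_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},
$$
both completed by zeros to size $n-1$.

\vskip 0.2cm
\noindent\textbf{Example 3}

Take $n=2$, $B_1=1$ and $s=2$ or $s=3$. Thus $X_2=(x^7+x^2z)\pa_z$ or $X_2=(x^9+x^3z)\pa_z$.

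\subsection{Statements}

We use the classical passage from a filtered Lie algebra to the associated graded one \cite{GS}, but with weights different from the privileged ones. They are chosen so that the terms $x^{2s+3}\pa_{z_j}$ become negligible.

Give $x$ the \emph{auxiliary} weight $1$ and each $z_j$ the auxiliary weight $s+2$. Write $O'_d$ for a field of auxiliary order at least $d$. For a Lie algebra $\Li$ of vector fields, let $\gr\Li$ be the span of the leading terms of its elements at $0$, for the auxiliary weights. It is a Lie algebra of polynomial fields, of dimension at most $\dim\Li$. It is solvable if $\Li$ is, because $[\gr\Li,\gr\Li]\subset\gr[\Li,\Li]$.

\begin{lemma}\label{graded}
Let $X$ be given by \eqref{examples}. Suppose that $Y$ satisfies \eqref{approx} for a smooth matrix $R$ with $R(0)$ invertible, and generates a finite dimensional Lie algebra $\Li$. After a change of the coordinate $x$ tangent to the identity:
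\begin{enumerate}
\item $\Li$ contains fields
$$
U_0=\pa_x+O'_{s+1},\qquad U_j=a_j(x)\pa_x+x^sV_{B_j}+O'_{s+1}\quad(1\leq j<n),
$$
with $a_j(0)=0$;
\item $\gr\Li$ contains no field $x^dV_B$ with $d\geq1$ and $B$ not nilpotent.
\end{enumerate}
\end{lemma}

\demo Replacing $Y$ by $R(0)^{-1}Y$, we may assume that $R(0)=I$.

We check first that a field which is $O_{s+1}$ is also $O'_{s+1}$. The monomials $x^a\pa_x$ and $x^az_i\pa_{z_j}$ have the same degree for both systems of weights. The multiples of $z_i\pa_x$ and of $z_iz_l\pa_{z_j}$ are $O'_{s+1}$. Finally $x^a\pa_{z_j}$ is $O'_{s+1}$ as soon as $a\geq2s+3$, which holds in particular when it is $O_{s+1}$.

It follows that $X_{j+1}=x^sV_{B_j}+O'_{s+1}$, and that
$$
Y_1=R_{11}(x,0)\pa_x+O'_{s+1},\qquad Y_{j+1}=R_{j+1,1}(x,0)\pa_x+x^sV_{B_j}+O'_{s+1}.
$$
Straightening the field $R_{11}(x,0)\pa_x$ gives the first item.

The family $Y$ satisfies the rank condition at $0$. An element of $\Li$ whose value at $0$ is $\pa_{z_j}$ has leading term $\pa_{z_j}$. So $\gr\Li$ contains all the constant fields $v\cdot\pa_z$. If it contained $x^dV_B$, it would contain $x^{Nd}(B^Nv)\cdot\pa_z$ for all $N$ and $v$. For $d\geq1$ and $B$ not nilpotent, these fields span an infinite dimensional space.\fin

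\begin{theorem}\label{optimal}
At the origin:
\begin{enumerate}
\item no approximation of degree $1$ of Example 2 generates a finite dimensional Lie algebra;
\item no approximation of degree $3$ of Example 3, with $s=3$, generates a finite dimensional Lie algebra;
\item no approximation of degree $2$ of Example 3, with $s=2$, generates a finite dimensional solvable Lie algebra.
\end{enumerate}
This remains true if the matrix $R$ in \eqref{approx} is only required to be invertible.
\end{theorem}

\demo In each case we suppose the contrary and apply Lemma \ref{graded}. Degrees and leading terms refer to the auxiliary weights.

\vskip 0.1cm
\noindent\textit{Item 1.} Let $\mathfrak p$ be the plane spanned by $B_1$ and $B_2$. There are linear forms $\alpha,\beta$ on $\mathfrak p$ such that $\Li$ contains, for each $B\in\mathfrak p$, a field
$$
U_B=\big(\alpha(B)x+\beta(B)x^2\big)\pa_x+xV_B+O'_2 .
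$$
If $\alpha\neq0$, choose $C\in\mathfrak p$ with $\alpha(C)=1$. If $\alpha=0$, choose $C\neq0$ with $\beta(C)=0$. In both cases
$$
[U_0,U_C]-\alpha(C)U_0-2\beta(C)U_C=V_C+O'_1,
$$
so $V_C\in\gr\Li$. In both cases there is also $B\in\mathfrak p$, independent of $C$, with $\alpha(B)=0$. Then $\beta(B)x^2\pa_x+xV_B\in\gr\Li$. The bracket of these two fields is $\pm xV_{[B,C]}$. But $[B,C]$ is a nonzero multiple of $[B_1,B_2]$, which has the eigenvalues $\pm2i$. This contradicts Lemma \ref{graded}.

\vskip 0.1cm
\noindent\textit{Items 2 and 3.} Call a nonzero field $\alpha x^{d+1}\pa_x+\beta x^dz\pa_z$ a field \emph{of type $d$}. We claim that $\gr\Li$ contains no field of type $d\geq2$, and none of type $1$ if $\Li$ is solvable.

For $\alpha=0$ this is Lemma \ref{graded}. Let $\alpha\neq0$. Brackets with $\pa_x$ produce a field of type $1$ whose first component is $x^2\pa_x$, up to a nonzero factor. Together with $\pa_x$ it generates an algebra that projects onto $\mathfrak{sl}_2$, so $\Li$ is not solvable. If $d\geq2$, its iterated brackets with the original field have first components of unbounded degree, since $[x^2\pa_x,x^N\pa_x]=(N-2)x^{N+1}\pa_x$. This proves the claim.

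Write $U_1=a(x)\pa_x+x^sz\pa_z+O'_{s+1}$, with $a(x)=c_1x+c_2x^2+O(x^3)$. Then
$$
U=[U_0,U_1]=a'(x)\pa_x+sx^{s-1}z\pa_z+O'_s .
$$
The computations below rest on the formula
$$
[a\pa_x+fz\pa_z,\ b\pa_x+gz\pa_z]=(ab'-a'b)\pa_x+(ag'-bf')z\pa_z,
$$
valid for functions $a,b,f,g$ of $x$.

Suppose first that $c_1\neq0$. Then
$$
W=U-c_1U_0-\frac{2c_2}{c_1}U_1=b(x)\pa_x+sx^{s-1}z\pa_z+O'_s,\qquad b(x)=O(x^2).
$$
For $s=2$ the leading term of $W$ is of type $1$. For $s=3$, since $U_1=O'_0$,
$$
[U_1,W]-c_1W=O(x^3)\pa_x+3c_1x^2z\pa_z+O'_3,
$$
and the leading term is of type $2$.

Suppose now that $c_1=0$. For $s=2$ the leading term of $U_1$ is of type $1$ or $2$. For $s=3$ and $c_2=0$ it is of type $2$ or $3$. For $s=3$ and $c_2\neq0$ we have $U_1=O'_1$ and $U=O'_0$, so that
$$
[U,U_1]-2c_2U_1=O(x^3)\pa_x-2c_2x^3z\pa_z+O'_4,
$$
and the leading term is of type $2$ or $3$. Each case contradicts the claim.\fin

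The frame of a linear ARS generates a finite dimensional Lie algebra. Theorems \ref{general}, \ref{plane} and \ref{optimal} therefore give:

\begin{corollary}
Let $s(n)$ be the largest integer $s$ such that every ARS of dimension $n$ has, at every singular point, an approximation of degree $s$ by a linear ARS on a Lie group or a homogeneous space. Then
$$
s(2)=2\qquad\mbox{and}\qquad s(n)=0\quad\mbox{for }n\geq3 .
$$
\end{corollary}

\noindent\textbf{Remarks}.
\begin{enumerate}
\item Example 2 with $n=3$ shows that Theorem \ref{corank} does not extend to corank two. The third item of Theorem \ref{optimal} shows that, already for $n=2$, its degree cannot be raised while keeping a solvable algebra.
\item For $n\geq3$ and points of corank one, we do not decide whether a degree higher than $1$ can always be reached.
\end{enumerate}

\section{The distances}\label{distances}

For the nilpotent approximation, Bella\"iche's estimate \cite{Bellaiche} bounds the error on the distance by $C\varepsilon^{1+1/r}$ in the ball $B(p,\varepsilon)$. The usual rescaling argument shows that each further degree adds $1/r$ to the exponent.

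\begin{proposition}
Let $Y$ be an approximation of degree $s$ of $X$ at $p$. There is $C>0$ such that, for small $\varepsilon$ and all $q,q'\in B(p,\varepsilon)$,
$$
|d_X(q,q')-d_Y(q,q')|\leq C\varepsilon^{1+(s+2)/r}.
$$
\end{proposition}

\demo We may assume that $R=I$. Let $\delta_\varepsilon$ be the weighted dilations, put $X_i^\varepsilon=\varepsilon(\delta_{1/\varepsilon})_*X_i$, and define $Y_i^\varepsilon$ likewise. Both families converge to $\widehat X$ with all derivatives on compact sets, and $X^\varepsilon_i-Y_i^\varepsilon=O(\varepsilon^{s+2})$ there. The distance of $X^\varepsilon$ is $d_X^\varepsilon(a,b)=\varepsilon^{-1}d_X(\delta_\varepsilon a,\delta_\varepsilon b)$, and similarly for $Y^\varepsilon$.

When the brackets of length at most $r$ span $\R^n$, the control distance is locally at most $C|a-b|^{1/r}$. The constants depend only on bounds for finitely many derivatives of the fields and on a lower bound for the largest determinant of such brackets \cite{NSW,BBP}. By homogeneity the brackets of length at most $r$ of $\widehat X$ span everywhere. So this estimate holds for $d^\varepsilon_X$ and $d_Y^\varepsilon$ on compact sets, uniformly for small $\varepsilon$.

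Let $a=\delta_{1/\varepsilon}q$ and $b=\delta_{1/\varepsilon}q'$. The almost minimizing trajectories of $X^\varepsilon$ from $a$ to $b$ have length at most $3$. By the ball-box theorem they stay in a fixed compact set. By Gronwall's lemma, the same controls steer $Y^\varepsilon$ from $a$ to a point $b+O(\varepsilon^{s+2})$. Hence
$$
d_Y^\varepsilon(a,b)\leq d^\varepsilon_X(a,b)+C\varepsilon^{(s+2)/r}.
$$
Applied with one endpoint at $0$, this shows that $a$ and $b$ lie in the $d^\varepsilon_Y$-ball of radius $2$ about $0$. The same argument with $X$ and $Y$ exchanged gives the opposite inequality.\fin

The linear structures of Theorems \ref{general}, \ref{corank} and \ref{plane} thus give the distance in $B(p,\varepsilon)$ with errors $O(\varepsilon^{1+2/r})$ in general, $O(\varepsilon^{1+3/r})$ in corank one, and $O(\varepsilon^{1+4/r})$ in dimension two. We do not claim that these exponents are optimal.

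\begin{thebibliography}{99}

\bibitem{ABS} A. Agrachev, U. Boscain, M. Sigalotti, \textit{A Gauss-Bonnet-like formula on two-dimensional almost-Riemannian manifolds}, Discrete Contin. Dyn. Syst. 20 (2008), 801--822.

\bibitem{AJ} V. Ayala, Ph. Jouan, \textit{Almost-Riemannian geometry on Lie groups}, arXiv:1503.03040.

\bibitem{Bellaiche} A. Bella\"iche, \textit{The tangent space in sub-Riemannian geometry}, in Sub-Riemannian Geometry, Progr. Math. 144, Birkh\"auser, 1996, 1--78.

\bibitem{BBP} M. Bramanti, L. Brandolini, M. Pedroni, \textit{Basic properties of nonsmooth H\"ormander's vector fields and Poincar\'e's inequality}, Forum Math. 25 (2013).

\bibitem{Crouch} P. E. Crouch, \textit{Solvable approximations to control systems}, SIAM J. Control Optim. 22 (1984).

\bibitem{GKO} A. Gonz\'alez-L\'opez, N. Kamran, P. J. Olver, \textit{Lie algebras of vector fields in the real plane}, Proc. London Math. Soc. 64 (1992).

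\bibitem{GS} V. Guillemin, S. Sternberg, \textit{An algebraic model of transitive differential geometry}, Bull. Amer. Math. Soc. 70 (1964).

\bibitem{Hermes} H. Hermes, \textit{Nilpotent and high-order approximations of vector field systems}, SIAM Review 33 (1991).

\bibitem{HLS} H. Hermes, A. Lundell, D. Sullivan, \textit{Nilpotent bases for distributions and control systems}, J. Differential Equations 55 (1984), 385--400.

\bibitem{Jean} F. Jean, \textit{Control of nonholonomic systems and sub-Riemannian geometry}, arXiv:1209.4387.

\bibitem{JM3} Ph. Jouan, R. Manr\'iquez, \textit{Solvable approximations of 3-dimensional almost-Riemannian structures}, Math. Control Relat. Fields 12 (2022).

\bibitem{JM} Ph. Jouan, R. Manr\'iquez, \textit{General nilpotent and solvable approximations of almost-Riemannian structures}, arXiv:2204.04979 (version of April 2022).

\bibitem{NSW} A. Nagel, E. M. Stein, S. Wainger, \textit{Balls and metrics defined by vector fields I: Basic properties}, Acta Math. 155 (1985), 103--147.

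\bibitem{Palais} R. S. Palais, \textit{A global formulation of the Lie theory of transformation groups}, Mem. Amer. Math. Soc. 22 (1957).

\end{thebibliography}

\end{document}
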